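# A SHORT ANALYSIS OF WEIGHTED-PATH FOLLOWING WITH PRODUCT-FORM SCALING FOR CARTESIAN $P_*(\kappa)$-LCP OVER SYMMETRIC CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mansouri, Pirhaji and Zangiabadi stated that a full Nesterov–Todd step weighted-path method solves the Cartesian $P_*(\kappa)$ linear complementarity problem over a symmetric cone of rank $r$ in $O\big((1+4\kappa)\sqrt{r\delta_c}\,\log\frac{\langle x^0,s^0\rangle}{\varepsilon}\big)$ iterations. Here $(x^0,s^0)$ is any strictly feasible pair and $\delta_c$ measures the spread of its weight. We give a short proof of this bound, with the same update parameter and half the leading constant, provided that the scaling is updated in product form. Some proviso is necessary: a $2\times2$ monotone example shows that the method as printed can leave the cone. If the weight is a multiple of the identity in each block, as it always is over the nonnegative orthant, the proviso does not change the iterates.

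*2010 Mathematics Subject Classification.* 90C33, 90C51.

*Key words and phrases.* Linear complementarity problem, symmetric cone, weighted path, Nesterov–Todd scaling, polynomial complexity.

## 1. Introduction

Let $\mathcal K$ be the cone of squares of a Euclidean Jordan algebra $\mathcal V$, let $\mathcal A:\mathcal V\to\mathcal V$ be linear, and let $q\in\mathcal V$. The symmetric cone linear complementarity problem asks for $x,s\in\mathcal K$ with

$$s=\mathcal Ax+q,\qquad \langle x,s\rangle=0 .$$

A pair $x,s\in\operatorname{int}\mathcal K$ that satisfies the first equation is *strictly feasible*.

Interior-point methods for $P_*(\kappa)$-matrices go back to Kojima et al. [7]. For the orthant, Ma, Végh and Vladu [8] recently gave a short analysis of the classical bound and improved its dependence on $\kappa$. For Cartesian $P_*(\kappa)$-operators over symmetric cones, Wang and Lesaja [15] and Kheirfam [6] analyzed full Nesterov–Todd (NT) step methods that start near the central path.

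Other starting points call for the target-following approach of Jansen et al. [5], to which Darvay's weighted-path method [2] belongs. Outside the orthant even the notion of a weighted center is delicate. Sturm and Zhang [13] studied it for semidefinite programming, and Chua [1] developed target following for symmetric cone programming by means of triangular automorphisms.

Mansouri, Pirhaji and Zangiabadi [9] extended Darvay's method to the Cartesian $P_*(\kappa)$ problem. Their main result, [9, Theorem 5.11], asserts that from any strictly feasible pair, with initial weight $w^0$, the method needs at most

$$\Big\lceil 5(1+4\kappa)\sqrt{r\,\delta_c(w^0)}\,\log\frac{\langle x^0,s^0\rangle}{\varepsilon}\Big\rceil,\qquad \delta_c(w):=\frac{\lambda_{\max}(w)^2}{\lambda_{\min}(w)^2},\tag{1}$$

iterations.

That statement needs a correction. The weight lives in the scaled space, and an NT scaling is determined only up to a rotation. In [9] the scaling is recomputed at every iteration, but the weight is not rotated with it. We show that the iterates can then leave the cone (Proposition 5.6). We therefore obtain each scaling by composing the previous one with the scaling of the new scaled pair. For this method we prove the bound (1), in fact about half of it, for every $\kappa$, every rank and every strictly feasible start (Theorem 5.5). For blockwise scalar weights, the theorem applies to the method of [9] unchanged.

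The proof rests on one observation. In scaled coordinates the new iterates are $w+h$ and $w-h$, and the new error is exactly $(M+I)^{-1}(M-I)h$, where $M$ is the NT scaling of this pair. Feasibility and the decrease of the gap are then immediate, and quadratic convergence only requires the eigenvalues of $M$. This replaces the determinant continuity argument, the similarity theorem and the inequalities for Jordan products used in [9].

The search direction and its splitting into a sum and a difference come from [2, 9], and Lemma 5.1 is [9, Corollary 5.2], reproved here. The scaled-space viewpoint is that of Sturm and Zhang [12, 13]. Product-form updates of the NT scaling are known from numerical work of Sturm [11] and Vandenberghe [14]. We are not aware of an earlier source for Lemma 5.2 or Proposition 5.6.

Section 2 lists the standard facts we use. Sections 3 and 4 describe the step and the algorithm. Section 5 contains the proof and the example, and Section 6 concludes.

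## 2. Preliminaries

Let $\mathcal V=\mathcal V_1\times\dots\times\mathcal V_N$ be a product of Euclidean Jordan algebras, with product $\diamond$, identity $e$ and total rank $r$. We write $x^{(j)}$ for the $j$-th block of $x$, and put $\langle x,s\rangle=\mathbf{Tr}(x\diamond s)$ and $\|x\|^2=\langle x,x\rangle$. The quadratic representation of $z$ is $P(z)$. We use three standard facts. For (F1) and (F2) see [3, Chapters II–IV]; for (F3) see [10] or [4, Lemma 3.2].

**(F1)** The cone $\mathcal K$ is self-dual. Every $z\in\mathcal V$ has a spectral decomposition $z=\sum_{i=1}^r\lambda_ic_i$, where the Jordan frame $c_1,\dots,c_r\in\mathcal K$ is orthonormal and sums to $e$. The element $z$ is in $\mathcal K$ (in $\operatorname{int}\mathcal K$) exactly when all $\lambda_i$ are nonnegative (positive).

**(F2)** If this $z$ is in $\operatorname{int}\mathcal K$, then $P(z)$ is self-adjoint, acts blockwise and maps $\mathcal K$ onto itself. Its eigenvalues have the form $\lambda_i\lambda_l$. Moreover, $P(z)c_i=\lambda_i^2c_i$ and $P(z)^{1/2}=P(z^{1/2})$.

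**(F3)** For $x,s\in\operatorname{int}\mathcal K$ there is a unique $u\in\operatorname{int}\mathcal K$ with $P(u)s=x$, called the *NT point* of $(x,s)$.

Since $w-\lambda_{\min}(w)e\in\mathcal K$, fact (F1) gives

$$\langle w,c\rangle\ge\lambda_{\min}(w)\quad\text{for every member } c \text{ of every Jordan frame.}\tag{2}$$

**Definition 2.1.** The operator $\mathcal A$ has the Cartesian $P_*(\kappa)$ property, $\kappa\ge0$, if

$$\langle x,\mathcal Ax\rangle\ge-4\kappa\sum_{j=1}^N\max\big\{\langle x^{(j)},(\mathcal Ax)^{(j)}\rangle,\,0\big\}\quad\text{for all }x\in\mathcal V.\tag{3}$$

We assume this property throughout and put $\gamma:=1+4\kappa$.

## 3. The weighted path and the NT step

Let $(x,s)$ be strictly feasible. A *scaling* of $(x,s)$ is a finite product $G$ of operators $P(y)$, $y\in\operatorname{int}\mathcal K$, such that

$$G^{-1}x=G^*s=:v .$$

By (F2), $G$ and $G^*$ act blockwise and map $\operatorname{int}\mathcal K$ onto itself. Also $\|v\|^2=\langle x,s\rangle$. One example is $G=P(u)^{1/2}$, where $u$ is the NT point of $(x,s)$.

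Weighted-path following keeps $v$ close to a shrinking weight $w\in\operatorname{int}\mathcal K$. As in [9], closeness is measured by

$$\delta(v,w):=\frac{\|w-v\|}{\lambda_{\min}(w)},$$

and the search direction is defined by the system

$$\Delta s=\mathcal A\Delta x,\qquad d_x+d_s=2(w-v),\qquad\text{where } d_x:=G^{-1}\Delta x,\quad d_s:=G^*\Delta s.\tag{4}$$

The full step is $x^+=x+\Delta x$, $s^+=s+\Delta s$, and it preserves the equation $s=\mathcal Ax+q$. With $h:=\frac12(d_x-d_s)$, it reads

$$G^{-1}x^+=w+h,\qquad G^*s^+=w-h.\tag{5}$$

Suppose that $w\pm h\in\operatorname{int}\mathcal K$, and let $z$ be the NT point of $(w+h,w-h)$. The *product-form update* is

$$M:=P(z)^{1/2},\qquad G^+:=GM,\qquad v^+:=M^{-1}(w+h)=M(w-h).\tag{6}$$

By (5), $G^+$ is a scaling of $(x^+,s^+)$ with scaled point $v^+$.

## 4. The algorithm

**Algorithm 1: Full NT-step weighted-path following with product-form scaling**

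**Step 0 (Initialize).** Take $\varepsilon>0$, $\theta\in(0,1)$ and a strictly feasible pair $(x^0,s^0)$ with NT point $u^0$. Put $G=P(u^0)^{1/2}$ and $v^0=G^{-1}x^0$. Choose $w^0\in\operatorname{int}\mathcal K$ with $\|w^0\|^2=\langle x^0,s^0\rangle$ and $\delta(v^0,w^0)\le\frac4{5\gamma}$. Set $(x,s,v,w)=(x^0,s^0,v^0,w^0)$.

**Step 1 (Test).** If $\langle x,s\rangle\le\varepsilon$, stop.

**Step 2 (Compute).** Solve (4), take the full step, form $G^+$ and $v^+$ by (6), and put $w^+=(1-\theta)w$.

**Step 3 (Update).** Replace $(x,s,G,v,w)$ by $(x^+,s^+,G^+,v^+,w^+)$ and return to Step 1.

The choice $w^0=v^0$ is always admissible. It is how we read the misprint "$w^0=(x^0,s^0)$" in [9, Theorem 5.11], and it equals $(x^0\diamond s^0)^{1/2}$ when $x^0$ and $s^0$ share a Jordan frame. Our radius $\frac4{5\gamma}$ exceeds the radius $\frac1{2\gamma}$ used in the analysis of [9]. (Step 0 of [9] prints $\frac1\gamma$, which is not used there or here.)

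**Remark 4.1.** The iteration of [9] differs from ours only in that it resets $G^+$ to $P(u^+)^{1/2}$, where $u^+$ is the NT point of $(x^+,s^+)$, and computes $v^+$ from this operator.

To compare the two, recall the formula $P(P(y)z)=P(y)P(z)P(y)$ from [3, Chapter II]. It gives $GG^*=P(Ge)$ for every scaling $G$. Hence $u=Ge$ is the NT point of $(x,s)$, and $Q:=P(u)^{-1/2}G$ is orthogonal, acts blockwise and fixes $e$. Substituting $G=P(u)^{1/2}Q$ in (4) shows that our step is exactly the NT step of [9] for the rotated weight $Qw$.

If every block of $w^0$ is a multiple of the identity, then $Qw=w$ throughout, and the two methods have the same iterates. This covers all weights over the orthant, and the central path over every symmetric cone.

## 5. Convergence analysis

We first bound the vector $h$ in (5).

**Lemma 5.1.** *System (4) has a unique solution, and $\|h\|\le\sqrt\gamma\,\|w-v\|$.*

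*Proof.* Put $p=w-v$. Any solution has $d_x=p+h$ and $d_s=p-h$. Since $G$ acts blockwise,

$$\langle\Delta x^{(j)},(\mathcal A\Delta x)^{(j)}\rangle=\langle d_x^{(j)},d_s^{(j)}\rangle=\|p^{(j)}\|^2-\|h^{(j)}\|^2\le\|p^{(j)}\|^2 .$$

Thus (3) gives $\|p\|^2-\|h\|^2\ge-4\kappa\|p\|^2$, which is the stated inequality. In particular, $p=0$ forces $d_x=d_s=0$. The square linear system (4) is therefore nonsingular. ∎

### 5.1. Feasibility and quadratic convergence

The next lemma is the core of the proof.

**Lemma 5.2.** *Let $w\in\operatorname{int}\mathcal K$ and $\|h\|\le\eta\,\lambda_{\min}(w)$, where $0\le\eta<1$. Then $w\pm h\in\operatorname{int}\mathcal K$, and the point $v^+$ in (6) satisfies*

$$\|w-v^+\|\le\frac{\eta}{1+\sqrt{1-\eta^2}}\,\|h\| .$$

*Proof.* By (2), every member $c$ of a Jordan frame satisfies

$$|\langle h,c\rangle|\le\|h\|\le\eta\,\langle w,c\rangle .\tag{7}$$

Taking $c$ in the frames of $w+h$ and $w-h$ shows that both elements have positive eigenvalues.

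Write $z=\sum_i\lambda_ic_i$, and take the inner product of $P(z)(w-h)=w+h$ with $c_i$. This gives

$$\lambda_i^2=\frac{\langle w,c_i\rangle+\langle h,c_i\rangle}{\langle w,c_i\rangle-\langle h,c_i\rangle}.$$

By (7), each $\lambda_i$ lies in $[1/\beta,\beta]$, where $\beta=\sqrt{(1+\eta)/(1-\eta)}$. The eigenvalues $\sqrt{\lambda_i\lambda_l}$ of $M$ lie in the same interval.

Put $y=w-v^+$. Subtracting $v^+=M(w-h)$ from $w+h=Mv^+$ gives $h+y=M(h-y)$, that is,

$$w-v^+=(M+I)^{-1}(M-I)\,h .\tag{8}$$

The operator in (8) is self-adjoint, with eigenvalues $\frac{m-1}{m+1}$ for certain $m\in[1/\beta,\beta]$. Its norm is therefore at most $\frac{\beta-1}{\beta+1}=\frac{\eta}{1+\sqrt{1-\eta^2}}$. ∎

**Corollary 5.3.** *If $\delta:=\delta(v,w)<1/\sqrt\gamma$, then $(x^+,s^+)$ is strictly feasible, and*

$$\langle x^+,s^+\rangle\le\|w\|^2,\qquad \delta(v^+,w)\le\frac{\gamma\delta^2}{1+\sqrt{1-\gamma\delta^2}} .$$

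*Proof.* By Lemma 5.1, Lemma 5.2 applies with $\eta=\sqrt\gamma\,\delta$. Together with (5), it gives strict feasibility and the second inequality. Also by (5), $\langle x^+,s^+\rangle=\langle w+h,w-h\rangle=\|w\|^2-\|h\|^2$. ∎

### 5.2. Updating the weight

**Lemma 5.4.** *If $\delta(v,w)\le\frac4{5\gamma}$ and $0<\theta\le\frac{\lambda_{\min}(w)}{5\gamma\|w\|}$, then $\delta(v^+,w^+)\le\frac4{5\gamma}$.*

*Proof.* We have $\gamma\,\delta(v,w)^2\le\frac{16}{25\gamma}\le\frac{16}{25}$, so Corollary 5.3 gives $\delta(v^+,w)\le\frac{2}{5\gamma}$. Since $\theta\le\frac15$,

$$\delta(v^+,w^+)\le\frac{\|w-v^+\|+\theta\|w\|}{(1-\theta)\lambda_{\min}(w)}\le\frac54\Big(\frac2{5\gamma}+\frac1{5\gamma}\Big)<\frac4{5\gamma}.\qquad ∎$$

### 5.3. Complexity analysis

**Theorem 5.5.** *Let $\mathcal A$ have the Cartesian $P_*(\kappa)$ property, let $(x^0,s^0)$ be strictly feasible, and let $0<\varepsilon<\langle x^0,s^0\rangle$. Let $w^0$ be any weight allowed in Step 0, for instance $w^0=v^0$, and put*

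$$\theta=\frac1{5(1+4\kappa)\sqrt{r\,\delta_c(w^0)}},\qquad T=\frac1\theta\log\frac{\langle x^0,s^0\rangle}{\varepsilon}.$$

*Then Algorithm 1 is well defined, all its iterates are strictly feasible, and it reaches $\langle x,s\rangle\le\varepsilon$ after at most $1+\lceil T/2\rceil$ iterations.*

*Proof.* The weight after $k$ iterations is $w^k=(1-\theta)^kw^0$, so

$$\frac{\|w^k\|}{\lambda_{\min}(w^k)}=\frac{\|w^0\|}{\lambda_{\min}(w^0)}\le\sqrt{r\,\delta_c(w^0)} .$$

Hence $\theta$ satisfies the hypothesis of Lemma 5.4 at every iteration. By induction, using Corollary 5.3 and Lemma 5.4, every iterate is strictly feasible and satisfies $\delta(v^k,w^k)\le\frac4{5\gamma}$. Corollary 5.3 also gives

$$\langle x^{k+1},s^{k+1}\rangle\le\|w^k\|^2\le\exp(-2k\theta)\,\langle x^0,s^0\rangle ,$$

which is at most $\varepsilon$ once $k\ge T/2$. ∎

The bound (1) is $\lceil T\rceil$, and $1+\lceil T/2\rceil\le\lceil T\rceil$ whenever $T>1$. For $w^0=v^0$ the first iteration only shrinks the weight, here and in [9]. In that case at most $\lceil T/2\rceil\le\lceil T\rceil$ nonzero steps are taken, for every $T>0$.

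### 5.4. Resetting the scaling can fail

This subsection is not used in the proof above. It shows that Theorem 5.5 is false for the iteration as printed in [9].

**Proposition 5.6.** *Replace (6) by the reset described in Remark 4.1. There are a monotone problem ($\kappa=0$) over the $2\times2$ positive semidefinite matrices and a strictly feasible start for which, with $w^0=v^0$, $\varepsilon=\frac12$ and $\theta$ as in Theorem 5.5, the third iterate is not in $\mathcal K\times\mathcal K$.*

*Proof.* Here $P(Y)X=YXY$, and we index iterates by subscripts. For small $t>0$ put

$$B=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad D=\operatorname{diag}(t,1),\qquad \mathcal AX=\tfrac12\mathbf{Tr}(B^{-2}X)\,B^{-2},$$

$$X_0=BDB,\qquad S_0=B^{-1}DB^{-1},\qquad q=S_0-\mathcal AX_0 .$$

The operator $\mathcal A$ is monotone. The initial NT point is $B^2$, so $w^0=v^0=D$ and $\theta=t/(5\sqrt2)$. The weights are $W_k=(1-\theta)^kD$, and the first step is zero.

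In the second step, (4) reads $d_s=\frac12\mathbf{Tr}(d_x)I$ and $d_x+d_s=-2\theta D$. Hence $h=\frac12\theta(1-t)\operatorname{diag}(1,-1)$, and

$$X_2=B(W_1+h)B,\qquad S_2=B^{-1}(W_1-h)B^{-1}.$$

This pair is strictly feasible. The gaps so far tend to $1$ as $t\to0$, so a third step is taken. The NT point of $(X_2,S_2)$ is $U=BZB$, where

$$Z=(W_1+h)^{1/2}(W_1-h)^{-1/2}\longrightarrow\operatorname{diag}(\rho^2,1),\qquad \rho=\Big(\frac{10\sqrt2+1}{10\sqrt2-1}\Big)^{1/4}>1 .$$

Let $R=U^{1/2}$ and $F=RB^{-1}$. By the Cayley–Hamilton theorem, $\mathbf{Tr}(R)\,R=U+\sqrt{\det U}\,I$. Therefore

$$\mathbf{Tr}(R)\,F_{12}\longrightarrow\big(B\operatorname{diag}(\rho^2,1)+3\rho B^{-1}\big)_{12}=1-\rho\ne0 .$$

Since $\mathbf{Tr}(R)$ has a positive limit, $F_{12}$ has a nonzero limit.

Suppose that $X_3,S_3\succeq0$. The difference $S_3-S_0$ lies in the range of $\mathcal A$, so $S_3=B^{-1}(D+\sigma I)B^{-1}$, and necessarily $\sigma\ge-t$. By (5) for the reset scaling, $R^{-1}X_3R^{-1}+RS_3R=2W_2$. Comparing $(1,1)$ entries gives

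$$2t\ge(RS_3R)_{11}=(t+\sigma)F_{11}^2+(1+\sigma)F_{12}^2\ge(1-t)F_{12}^2 .$$

This is impossible for small $t$. ∎

The assumption $r\ge4$ in [9, Lemma 5.10] does not help: the same proof applies to two copies of the example, with $\theta=t/10$ and $\rho^4=21/19$. Nor can the theorem be rescued for all starts by reading $w^0$ as $(x^0\diamond s^0)^{1/2}$. In the example $X_0\diamond S_0\to\frac13\operatorname{diag}(-1,4)$, so that square root does not exist.

The gap in [9] is in the proof of its Lemma 5.7. There $\|w-v^+\|$ is estimated using information on the eigenvalues of $v^+$ alone, and these do not determine the distance to a non-scalar $w$. Identity (8) controls the vector $w-v^+$ itself.

## 6. Concluding remarks

With the scaling updated in product form, the weighted-path method of [9] attains the claimed iteration bound from every strictly feasible pair, for the same $\theta$ and with no restriction on the rank. For blockwise scalar weights this is a proof for the original method. For general weights the original method can fail. The estimate $O\big((1+4\kappa)\sqrt r\log\frac{\langle x^0,s^0\rangle}{\varepsilon}\big)$ quoted in the abstract of [9] is the case of Theorem 5.5 in which $\delta_c(w^0)$ is bounded.

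## References

[1] C. B. Chua, *Target-following framework for symmetric cone programming*, Research report, Nanyang Technological University, 2011.

[2] Z. Darvay, *A weighted-path-following method for linear optimization*, Stud. Univ. Babeş-Bolyai Inform. **47** (2002), 3–12.

[3] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, New York, 1994.

[4] L. Faybusovich, *A Jordan-algebraic approach to potential-reduction algorithms*, Math. Z. **239** (2002), 117–129.

[5] B. Jansen, C. Roos, T. Terlaky, and J.-Ph. Vial, *Long-step primal-dual target-following algorithms for linear programming*, Math. Methods Oper. Res. **44** (1996), 11–30.

[6] B. Kheirfam, *An interior-point method for the Cartesian $P_*(\kappa)$-linear complementarity problem over symmetric cones*, ORiON **30** (2014), 41–58.

[7] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science, vol. 538, Springer, 1991.

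[8] H. Ma, L. A. Végh, and A. Vladu, *Newton steps are faster for linear complementarity problems*, arXiv:2611.07815, 2026.

[9] H. Mansouri, M. Pirhaji, and M. Zangiabadi, *A weighted-path following interior-point algorithm for Cartesian $P_*(\kappa)$-LCP over symmetric cones*, Commun. Korean Math. Soc. **32** (2017), 765–778.

[10] Yu. E. Nesterov and M. J. Todd, *Self-scaled barriers and interior-point methods for convex programming*, Math. Oper. Res. **22** (1997), 1–42.

[11] J. F. Sturm, *Avoiding numerical cancellation in the interior point method for solving semidefinite programs*, CentER Report 2001-27, Tilburg University, 2001.

[12] J. F. Sturm and S. Zhang, *Symmetric primal-dual path-following algorithms for semidefinite programming*, Appl. Numer. Math. **29** (1999), 301–315.

[13] J. F. Sturm and S. Zhang, *On weighted centers for semidefinite programming*, Report EI 9636-/A, Erasmus University Rotterdam, 1996.

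[14] L. Vandenberghe, *The CVXOPT linear and quadratic cone program solvers*, Technical notes, 2010.

[15] G. Q. Wang and G. Lesaja, *Full Nesterov–Todd step feasible interior-point method for the Cartesian $P_*(\kappa)$-SCLCP*, Optim. Methods Softw. **28** (2013), 600–618.
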